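# A SHORT PROOF OF SOLVABILITY, CONVERGENCE, AND SENSITIVITY FOR A SYSTEM OF PARAMETRIC QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Liu, Zhu, Kang, and Kim on a system of two parametric inclusions in a Hilbert space. Under their Lipschitz, monotonicity, and step size conditions, the system is uniquely solvable and their algorithm with errors converges strongly. If, in addition, the resolvents for one step size are Lipschitz in the parameter, uniformly on the space, then the solution inherits continuity in the parameter from the data. It also inherits uniform or Lipschitz continuity when the data have that property uniformly in the space variable. One inequality, obtained from one use of monotonicity, supplies all the operator estimates.

## 1. Introduction

In 1988, Dafermos [6] used a contraction argument to study how the solution of a variational inequality depends on a parameter. Systems of two variational inequalities were later treated by Verma [11], Wu et al. [13], and Nie et al. [10], and the sensitivity of a related system of inclusions by Agarwal et al. [1]. In 2005, Liu et al. [8, Theorem 3.4] obtained existence, uniqueness, iterative convergence, and sensitivity for the system (2.1) below. Their proof eliminates one unknown and estimates the resulting nested mapping twice, first in the space variable and then in the parameter.

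Known results shorten that argument. The closest one is due to Wachsmuth [12, Theorem 4 and its proof], who gives a brief contraction and perturbation estimate for a single inclusion. It can be combined with the parametrized contraction principle, as in [2, Proposition 7.1]. This route still has to perturb a composite mapping, recover the eliminated unknown, transfer the resolvent hypothesis from one step size to the other, and invoke the sequence lemma of L. S. Liu [7].

In this paper, we prove the whole theorem of [8] without these four separate steps. Lemma 3.1 compares two solutions of one inclusion with an arbitrary step size. For equal parameters it gives a contraction. For different parameters, the sum of two instances gives the sensitivity of both unknowns at once. Convergence follows by adding the tail of the error series to the distance from the solution, which leaves a homogeneous recursion. We use only Banach's contraction principle and the existence of resolvents, and no lemma of [8]. The ingredients are classical, and the contribution lies in their arrangement; see Remark 3.2.

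## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $G\subseteq H$ is an open set of parameters, $f,g\in H$, and $\rho,\beta>0$. We are given $S,T:H\times G\to H$ and $M:H\times G\to 2^H$, with every $M(\cdot,\lambda)$ maximal monotone. Write
$$A_\lambda=S(\cdot,\lambda)-T(\cdot,\lambda).$$
The *system of generalized parametric nonlinear quasivariational inequalities* of [8] asks, for given $\lambda\in G$, for $x,y\in H$ with
$$
\begin{aligned}
0&\in\rho(A_\lambda y-f)+x-y+\rho M(x,\lambda),\\
0&\in\beta(A_\lambda x-g)+y-x+\beta M(y,\lambda).
\end{aligned}\tag{2.1}
$$
The systems in [10, 11, 13] arise when the data do not depend on $\lambda$ and $M$ is a subdifferential or a normal cone.

**Definition 2.1.** For $r>0$, the *resolvent* is $J_r^\lambda=(I+rM(\cdot,\lambda))^{-1}$. By Minty's theorem [9], it is single valued and defined on all of $H$. For $\lambda,\bar\lambda\in G$, put
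$$\delta(\lambda,\bar\lambda)=\sup_{w\in H}\|J_\rho^\lambda w-J_\rho^{\bar\lambda}w\|\in[0,+\infty].$$
This quantity involves only the step size $\rho$, and $\delta(\lambda,\lambda)=0$.

Define
$$P_\lambda u=J_\rho^\lambda\big(u-\rho(A_\lambda u-f)\big),\qquad Q_\lambda u=J_\beta^\lambda\big(u-\beta(A_\lambda u-g)\big).$$
By the definition of the resolvent, the first line of (2.1) says $x=P_\lambda y$ and the second says $y=Q_\lambda x$.

**Definition 2.2.** Let $B:H\times G\to H$ and $c>0$, and write $D=B(u,\lambda)-B(v,\lambda)$. In the first argument, $B$ is called

1. *$c$-Lipschitz continuous* if $\|D\|\le c\|u-v\|$;
2. *$c$-strongly monotone* if $\langle u-v,D\rangle\ge c\|u-v\|^2$;
3. *$c$-generalized pseudocontractive* if $\langle u-v,D\rangle\le c\|u-v\|^2$;
4. *$c$-relaxed Lipschitz* if $\langle u-v,D\rangle\le -c\|u-v\|^2$;
5. *$c$-relaxed monotone* if $\langle u-v,D\rangle\ge -c\|u-v\|^2$,

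in each case for all $u,v\in H$ and $\lambda\in G$.

Continuity in the second argument means that each $B(u,\cdot)$ is continuous. Uniform or Lipschitz continuity in the second argument is understood, as in (1), with a modulus or constant independent of the other argument. This convention is implicit in [8], and Remark 3.6 shows that the theorem is false without it.

## 3. Main results

We begin with the inequality on which the proof rests.

**LEMMA 3.1.** *Let $r,q>0$, $h\in H$, and $\lambda,\bar\lambda\in G$, and suppose that $I-rA_\lambda$ is $q$-Lipschitz continuous. If*
$$0\in r(A_\lambda u-h)+p-u+rM(p,\lambda),\qquad 0\in r(A_{\bar\lambda}\bar u-h)+\bar p-\bar u+rM(\bar p,\bar\lambda),$$
*then*
$$\|p-\bar p\|\le q\|u-\bar u\|+r\|A_\lambda\bar u-A_{\bar\lambda}\bar u\|+\Big(2+\frac r\rho\Big)\delta(\lambda,\bar\lambda).\tag{3.1}$$

*Proof.* Let $m\in M(p,\lambda)$ and $\bar m\in M(\bar p,\bar\lambda)$ be the elements that realize the two inclusions. Subtraction gives
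$$p-\bar p+r(m-\bar m)=(I-rA_\lambda)u-(I-rA_\lambda)\bar u-r(A_\lambda\bar u-A_{\bar\lambda}\bar u).\tag{3.2}$$
Put $e=J_\rho^\lambda(\bar p+\rho\bar m)-\bar p$, so that $\bar m-e/\rho\in M(\bar p+e,\lambda)$. Since $\bar p=J_\rho^{\bar\lambda}(\bar p+\rho\bar m)$, we have $\|e\|\le\delta(\lambda,\bar\lambda)$. Monotonicity of $M(\cdot,\lambda)$ gives $\langle p-\bar p-e,\;m-\bar m+e/\rho\rangle\ge0$. Hence
$$
\begin{aligned}
\|p-\bar p\|&\le\|p-\bar p-e\|+\|e\|\\
&\le\|p-\bar p-e+r(m-\bar m+e/\rho)\|+\|e\|\\
&\le\|p-\bar p+r(m-\bar m)\|+(2+r/\rho)\|e\|,
\end{aligned}
$$
and (3.2) yields (3.1). □

**Remark 3.2.** For $r=\rho$, (3.1) is essentially the estimate in the proof of [12, Theorem 4]. The shift by $e$ uses Minty's parametrization of a monotone graph, which also underlies the classical resolvent identity [5]. The principle that closeness of resolvents does not depend on the step size is known: see Attouch [3, Proposition 3.60], quoted in [12, Lemma 5], and the quantitative theory of Attouch et al. [4].

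Building this principle into (3.1) has a useful consequence. Hypothesis (3.6) below is stated in [8] for $\rho$, but the proof there also applies it with $\beta$. Here it is needed only for $\rho$.

The following scheme is Algorithm 3.3 of [8], whose mapping $F(\cdot,\lambda)$ is $P_\lambda Q_\lambda$.

**Algorithm 3.3.** Given $\lambda\in G$ and $x_0\in H$, set $F=P_\lambda Q_\lambda$ and, for $n\ge0$,
$$
\begin{aligned}
z_n&=(1-b_n)x_n+b_nFx_n+u_n,\\
x_{n+1}&=(1-a_n)x_n+a_nFz_n+v_n,\\
y_n&=Q_\lambda x_n+w_n.
\end{aligned}\tag{3.3}
$$
Here $a_n,b_n\in[0,1]$ and $u_n,v_n,w_n\in H$ satisfy
$$\sum_{n=0}^\infty a_n=+\infty,\qquad \sum_{n=0}^\infty\|v_n\|<+\infty,\qquad \|u_n\|\to0,\qquad \|w_n\|\to0.\tag{3.4}$$

**THEOREM 3.4** [8, Theorem 3.4]. *In the first argument, let $S$ be $s$-Lipschitz continuous and $a$-relaxed monotone, and let $T$ be $t$-Lipschitz continuous and $b$-relaxed Lipschitz. Suppose that*
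$$\max\{\rho,\beta\}<\frac{2(b-a)}{(s+t)^2}.\tag{3.5}$$
*Then the following hold for all $f,g\in H$.*

(a) *For each $\lambda\in G$, the system (2.1) has exactly one solution $(x(\lambda),y(\lambda))$.*

(b) *The sequences of Algorithm 3.3 satisfy $x_n\to x(\lambda)$ and $y_n\to y(\lambda)$ in norm.*

(c) *Suppose also that, for some $\eta>0$,*
$$\|J_\rho^\lambda w-J_\rho^{\bar\lambda}w\|\le\eta\|\lambda-\bar\lambda\|\qquad\forall w\in H,\ \lambda,\bar\lambda\in G.\tag{3.6}$$
*If $S$ and $T$ are continuous (resp., uniformly continuous, Lipschitz continuous) in the second argument in the sense of Definition 2.2, then $x(\cdot)$ and $y(\cdot)$ are continuous (resp., uniformly continuous, Lipschitz continuous) on $G$.*

*Proof.* Each $A_\lambda$ is $(b-a)$-strongly monotone and $(s+t)$-Lipschitz continuous. Expanding the square gives
$$\|(I-rA_\lambda)u-(I-rA_\lambda)v\|^2\le\big(1-2(b-a)r+(s+t)^2r^2\big)\|u-v\|^2.$$
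By (3.5), the factor on the right is less than $1$ for $r=\rho$ and for $r=\beta$. So Lemma 3.1 applies to both lines of (2.1), with a single $q\in(0,1)$ independent of $\lambda$.

(a) Lemma 3.1 with $\bar\lambda=\lambda$ shows that $P_\lambda$ and $Q_\lambda$ are $q$-Lipschitz continuous, and hence so is $F=P_\lambda Q_\lambda$. The solutions of (2.1) are the pairs $(x,Q_\lambda x)$ with $Fx=x$. By Banach's principle there is exactly one.

(b) Write $(x,y)$ for this solution and put $c_n=(1-q)a_n\in[0,1]$. From (3.3) we get $\|z_n-x\|\le\|x_n-x\|+\|u_n\|$, and therefore
$$\|x_{n+1}-x\|\le(1-c_n)\|x_n-x\|+a_n\|u_n\|+\|v_n\|.$$
Fix $\varepsilon>0$, and let $\tau_n=\sum_{k\ge n}\|v_k\|$ and $d_n=\|x_n-x\|+\tau_n-\varepsilon$. The last inequality becomes
$$d_{n+1}\le(1-c_n)d_n+a_n\big[\|u_n\|+(1-q)(\tau_n-\varepsilon)\big].$$
By (3.4), the bracket is negative from some index $N$ on. Since $\sum c_k=+\infty$, it follows that
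$$d_n\le d_N\prod_{k=N}^{n-1}(1-c_k)\longrightarrow0.$$
Thus $\limsup\|x_n-x\|\le\varepsilon$ for every $\varepsilon>0$, so $x_n\to x$. Moreover, $\|y_n-y\|\le q\|x_n-x\|+\|w_n\|\to0$.

(c) Let $(x,y)$ and $(\bar x,\bar y)$ be the solutions for $\lambda$ and $\bar\lambda$. Apply Lemma 3.1 to each line of (2.1), add the two inequalities, and use (3.6). This gives
$$
\begin{aligned}
(1-q)\big(\|x-\bar x\|+\|y-\bar y\|\big)\le{}&\rho\|A_\lambda\bar y-A_{\bar\lambda}\bar y\|+\beta\|A_\lambda\bar x-A_{\bar\lambda}\bar x\|\\
&+\Big(5+\frac\beta\rho\Big)\eta\|\lambda-\bar\lambda\|.
\end{aligned}\tag{3.7}
$$
In the continuous case, fix $\bar\lambda$. Then $\bar x$ and $\bar y$ are fixed, and the right side tends to $0$ as $\lambda\to\bar\lambda$. In the uniformly continuous case, it tends to $0$ with $\|\lambda-\bar\lambda\|$, uniformly in $\lambda$ and $\bar\lambda$. In the Lipschitz case, it is at most a constant multiple of $\|\lambda-\bar\lambda\|$. □

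The companion result [8, Theorem 3.5] needs no further estimate.

**THEOREM 3.5.** *In the first argument, let $S$ be $s$-Lipschitz continuous and $a$-strongly monotone, and let $T$ be $t$-Lipschitz continuous and $b$-generalized pseudocontractive. If $\max\{\rho,\beta\}<2(a-b)/(s+t)^2$, then statements* (a), (b), *and* (c) *of Theorem 3.4 hold.*

*Proof.* Now $A_\lambda$ is $(a-b)$-strongly monotone and $(s+t)$-Lipschitz continuous. The preceding proof applies with $a-b$ in place of $b-a$. □

**Remark 3.6.** The uniformity required in Definition 2.2 cannot be dropped from the last two cases of (c). Take $H=G=\mathbb R$, $M\equiv\{0\}$, $f=g=0$, $\rho=\beta=1/5$, and $\sigma(\lambda)=\sin^2(\lambda^2)$, and let
$$S(u,\lambda)=-\sigma(\lambda)\max\{0,1-|u-\lambda|\},\qquad T(u,\lambda)=-2(u-\lambda).$$
The hypotheses on the first argument hold with $s=a=1$ and $t=b=2$, as do (3.5) and (3.6). For each fixed $u$, the function $S(u,\cdot)$ is locally Lipschitz with compact support, so both $S(u,\cdot)$ and $T(u,\cdot)$ are Lipschitz continuous. However, the solution is
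$$x(\lambda)=y(\lambda)=\lambda+\frac{\sigma(\lambda)}{2+\sigma(\lambda)}.$$
Its values at $\sqrt{n\pi}$ and $\sqrt{n\pi+\pi/2}$ differ by more than $1/3$ for every $n\ge1$, so it is not uniformly continuous.
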